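# A Memory Threshold for Near-Optimal LTI Control of Stable Dynamically Decoupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative LQG control of stable, controllable, dynamically decoupled agents that communicate over a directed acyclic graph. In the optimal controller of Kashyap and Lessard, each agent stores as many states as all of its descendants together. We determine how many of these states a near-optimal linear time-invariant controller can save, in the worst case over quadratic costs with no state–input cross term. The threshold for agent $i$ is $k_i=\min_\lambda\operatorname{rank}(A_{\underline i}-\lambda I)$, where $A_{\underline i}$ is the state matrix of its descendants. With at most $k_i-3n_{\max}$ states, where $n_{\max}$ is the largest agent order, the worst-case cost ratio is the same as with no states. With $k_i+O(\log^2(2/\varepsilon))$ states, the ratio is at most $1+\varepsilon$. The implied constant depends only on the agent's own model and the minimizing $\lambda$. An example with identical first-order agents shows that the squared logarithm is necessary.

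## 1 Introduction

A team of vehicles may have independent dynamics and still need to coordinate because its members share an objective. We model such a team by

$$
\dot x_i=A_ix_i+B_iu_i+G_iw_i,\qquad y_i=C_ix_i+D_iw_i,\qquad i=1,\dots,N, \tag{1}
$$

where $x_i(t)\in\mathbb R^{n_i}$ and the $w_i$ are independent standard white noises. In terms of the stacked state and input, the objective is

$$
J=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(x^{\mathsf T}Qx+u^{\mathsf T}Ru\big)\,dt,\qquad Q\succeq0,\quad R\succ0. \tag{2}
$$

Each agent has its own controller, and information travels without delay along a directed acyclic graph (DAG).

Kashyap and Lessard [1] gave an optimal implementation in which agent $i$ keeps $n_{\underline i}$ states, the total order of its descendants, itself included. This number can grow linearly with $N$, and its sum over the network can grow quadratically. They describe the implementation as generically minimal. Minimality concerns the exact optimum, however, and leaves open whether a much smaller controller does almost as well.

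**Contributions.** We answer this question for linear time-invariant (LTI) controllers and stable, controllable agents. The graph and the agents are arbitrary but fixed, and we take the worst case over $(Q,R)$. Let $k_i$ be $n_{\underline i}$ minus the largest geometric multiplicity of an eigenvalue of the descendants' joint state matrix.

- We construct costs for which $k_i-3n_{\max}$ states at agent $i$ guarantee no better cost ratio than zero states (Theorem 2 and Corollary 4).
- For every cost, we construct a $(1+\varepsilon)$-optimal controller with $k_i+O(\log^2(2/\varepsilon))$ states at each agent $i$ (Theorem 3). If the agents come from a finite list of models, the implied constant is independent of the network.
- We show that the order of the additive term cannot be reduced (Theorem 5).

For generic heterogeneous agents, at most $3n_{\max}$ states per agent can therefore be saved relative to [1] while keeping a nontrivial guarantee. For identical single-input agents, the possible saving is asymptotically one state per descendant.

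**Literature review.** Kim and Lall [2] solved the dynamically decoupled problem by splitting it into one subproblem per agent. Shah and Parrilo [3] used a related splitting for state feedback over posets. The agent-level implementation of [1] was later extended to unstable agents and processing delays [4], still with $n_{\underline i}$ states at agent $i$.

Smaller controllers are known for structured costs. Exact low-dimensional solutions exist for identical agents coupled through their average [5], or through polynomials in one symmetric matrix [6]. For local couplings with uniformly bounded and well-conditioned data, spatial decay yields near-optimal distributed state feedback [7]. Zhou and Matias [8] recently obtained polylogarithmic storage per node in that setting, on graphs of polynomial growth. Controller reduction gives LQG guarantees in terms of the truncation error of a given controller [9]. Our upper bound needs no locality, symmetry or conditioning of the cost, and we know of no earlier matching bounds in this generality.

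Our proofs use controllability subspaces and the cyclic index from geometric control [10]. The lower bound exploits right half-plane zeros, whose role as a limit on cheap control is classical [11]. The determinant potential in Lemma 8 is in the spirit of log-det methods for rank minimization [12]. The geometrically spaced poles in Theorem 5 follow Newman [13].

Section 2 states the problem and Section 3 gives the results. Section 4 interprets them, Section 5 builds the reduced controller, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** As in [1], $\underline i$ and $\bar i$ are the sets of descendants and ancestors of $i$, both including $i$. For a set $\mathsf F$ of agents, $A_{\mathsf F}$ and $B_{\mathsf F}$ are the corresponding block-diagonal matrices, $Q_{\mathsf F}$ and $R_{\mathsf F}$ are principal submatrices, and $n_{\mathsf F}=\sum_{j\in\mathsf F}n_j$. We put $n_{\max}=\max_jn_j$ and

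$$
k(\mathsf F)=\min_{\lambda\in\mathbb C}\operatorname{rank}(A_{\mathsf F}-\lambda I),\qquad k_i=k(\underline i).
$$

Let $\lambda_i$ be an eigenvalue attaining $k_i$. Deleting one agent from $\mathsf F$ lowers $k(\mathsf F)$ by at most $n_{\max}$.

$\mathcal H_2$ is the space of Laplace transforms of real square-integrable matrix functions on $[0,\infty)$, with norm $\|\cdot\|_2$. Its rational elements form $\mathcal{RH}_2$. We write $\deg$ for McMillan degree, $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\mathcal G^\sim(s)=\mathcal G(-s)^{\mathsf T}$.

**Problem statement.** We make two assumptions throughout.

**Assumption 1 (Information sharing).** The graph is a transitively closed DAG, and communication is instantaneous.

**Assumption 2 (Agents).** Each $A_i$ is Hurwitz, the pairs $(A_i,B_i)$ and $(A_i,G_i)$ are controllable, $G_iD_i^{\mathsf T}=0$, and $D_iD_i^{\mathsf T}=I$.

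This is the setting of [1], with controllability added and the measurements rescaled. As in [1], the cost has no state–input cross term.

A *controller* is an internally stabilizing LTI system of the form

$$
\dot\xi_i=\sum_{j\in\bar i}\big(A^K_{ij}\xi_j+B^K_{ij}y_j\big),\qquad u_i=\sum_{j\in\bar i}C^K_{ij}\xi_j,\qquad \xi_i(t)\in\mathbb R^{r_i}.
$$

We call $r_i$ the *memory* of agent $i$. Message sizes are unrestricted. Feedthrough from $y$ to $u$ is omitted because it would make $J$ infinite. Let $J^\star$ be the optimal cost. The price of limiting agent $i$ to $r$ states is

$$
\Pi_i(r)=\sup_{0\ne Q\succeq0,\ R\succ0}\ \ \inf_{\text{controllers with }r_i\le r}\ \frac{J}{J^\star}.
$$

**Local estimation.** Let $W_i$ be the open-loop stationary covariance of $x_i$. Let $Y_i\succ0$ be the error covariance of the Kalman filter

$$
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+L_ie_i,\qquad e_i=y_i-C_i\hat x_i,\qquad L_i=Y_iC_i^{\mathsf T}. \tag{3}
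$$

Define $\phi_i=(sI-A_i)^{-1}L_i$. The controllability Gramian of $(A_i,L_i)$ is $W_i-Y_i$. Finally, let

$$
\rho_i=\max_{c\ne0}\frac{c^{\mathsf T}W_ic}{c^{\mathsf T}Y_ic}\ \ge1 .
$$

This ratio can be arbitrarily large. For the agent $\dot x=-x+u+w^{(1)}$, $y=ax+w^{(2)}$, it equals $(1+\sqrt{1+a^2})/2$.

## 3 Main Results

We start from the decomposition of Kim and Lall [2], written in terms of innovations. Let $\tilde L_i$ be $L_i$ padded with zero rows for the other descendants of $i$. For $\mathcal U\in\mathcal H_2$, define

$$
J_i(\mathcal U)=\operatorname{tr}(Q_{ii}Y_i)+\big\|Q_{\underline i}^{1/2}(sI-A_{\underline i})^{-1}(\tilde L_i+B_{\underline i}\,\mathcal U)\big\|_2^2+\big\|R_{\underline i}^{1/2}\mathcal U\big\|_2^2,
$$

and let $J_i^\star$ be its minimum. We include the short proof because we need the state counts.

**Lemma 1 (cf. [2]).** *Suppose Assumptions 1–2 hold.*

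*(a) For every controller, $J=\sum_iJ_i(\mathcal U^i)$, where $\mathcal U^i\in\mathcal{RH}_2$ is the closed-loop map $e_i\mapsto u_{\underline i}$. The map $e_i\mapsto(\hat x_i,u_i)$ has degree at most $r_i+n_i$.*

*(b) Every choice of maps $\mathcal U^i\in\mathcal{RH}_2$ is achieved by a controller with $r_i\le n_i+\deg\mathcal U^i$, and with $r_i=0$ whenever $\mathcal U^i=0$.*

*Proof.* The signals $x-\hat x$ and $e$ do not depend on the controller. The $e_i$ are independent standard white noises, and the current estimation error is uncorrelated with their past. Substituting $y_i=C_i\hat x_i+e_i$ shows that $(\hat x,\xi)$ is driven by $e$ through the closed-loop state matrix. That matrix is Hurwitz and has the block sparsity of the DAG. Its $i$th diagonal block has size $n_i+r_i$. This proves (a).

For (b), agent $i$ runs (3) and a minimal realization of $\mathcal U^i$ driven by $e_i$. Agent $j$ applies the sum of the $j$th output blocks of its ancestors. The closed loop is a cascade of the estimation errors, the realizations of the $\mathcal U^i$, and the estimates, and each stage is stable. If $\mathcal U^i=0$, the filter at agent $i$ is not needed. ∎

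In particular, $J^\star=\sum_iJ_i^\star$ and

$$
J_i(0)=\operatorname{tr}(Q_{ii}W_i)\le\rho_i\operatorname{tr}(Q_{ii}Y_i)\le\rho_iJ_i^\star. \tag{4}
$$

Ignoring the sensor of agent $i$ thus loses at most a factor $\rho_i$. Our first theorem gives costs for which a large memory cannot improve on this factor, even at many agents simultaneously.

**Theorem 2.** *Suppose Assumptions 1–2 hold. Let $\mathsf L$ be a nonempty set of agents, none an ancestor of another. Let $\mathsf F$ be a set of common strict descendants of the agents in $\mathsf L$, with $k(\mathsf F)\ge2n_{\max}$. For every $\delta>0$ there is a cost (2) such that*

$$
1\le J_i^\star\le1+\delta\quad(i\in\mathsf L),\qquad \sum_{j\notin\mathsf L}J_j^\star\le\delta,
$$

*and such that, for every controller and every $i\in\mathsf L$,*

$$
r_i\le k(\mathsf F)-2n_{\max}\quad\Longrightarrow\quad J_i(\mathcal U^i)\ge\rho_i-\delta .
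$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *Suppose Assumptions 1–2 hold. For every cost (2) and every $\varepsilon\in(0,1]$, there is a controller with $J\le(1+\varepsilon)J^\star$ and*

$$
r_i\le k_i+\kappa_i\log^2(2/\varepsilon)\qquad\text{for all }i.
$$

*The constant $\kappa_i$ depends only on the model (1) of agent $i$ and on $\lambda_i$.*

*Proof.* See Section 5. ∎

**Corollary 4.** *Under Assumptions 1–2, for $\varepsilon\in(0,1]$,*

$$
\begin{aligned}
\Pi_i(r)&=\Pi_i(0)=\rho_i &&\text{if } 0\le r\le k_i-3n_{\max},\\
\Pi_i(r)&\le1+\varepsilon &&\text{if } r\ge k_i+\kappa_i\log^2(2/\varepsilon).
\end{aligned}
$$

*Proof.* Take $\mathcal U^i=0$ and all other maps optimal. Lemma 1 and (4) give $\Pi_i(r)\le\Pi_i(0)\le\rho_i$. If $r\le k_i-3n_{\max}$, Theorem 2 with $\mathsf L=\{i\}$ and $\mathsf F=\underline i\setminus\{i\}$ gives $\Pi_i(r)\ge(\rho_i-\delta)/(1+2\delta)$ for all small $\delta>0$. The second line follows from Theorem 3. ∎

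The next example has $k_i=0$, so it isolates the additive term.

**Theorem 5.** *Suppose Assumption 1 holds and every agent has the scalar model $\dot x_j=-x_j+u_j+w_j^{(1)}$, $y_j=x_j+w_j^{(2)}$. There is an absolute constant $\kappa$ such that*

$$
\Pi_i(r)\ge1+e^{-\kappa\sqrt{r+2}}\qquad\text{for }0\le r\le|\underline i|-2 .
$$

*Proof.* See Appendix D. ∎

In this example, an agent with enough descendants needs $\Theta(\log^2(1/\varepsilon))$ states as $\varepsilon\to0$.

**Remark.** The costs in Theorem 2 contain large penalty weights. The theorem does not exclude small controllers for well-conditioned costs. Neither lower bound covers nonlinear or time-varying controllers.

## 4 Interpreting the threshold

**Heterogeneous and homogeneous networks.** Let $d=|\underline i|$. The table compares the exact implementation with the threshold.

| Descendants of agent $i$ | Memory in [1] | Threshold $k_i$ |
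|---|---|---|
| All eigenvalues distinct | $n_{\underline i}$ | $n_{\underline i}-1$ |
| Identical, single-input, order $\nu$ | $\nu d$ | $(\nu-1)d$ |
| Identical, first order | $d$ | $0$ |

In a large swarm of identical single-input second-order agents, the memory can be halved asymptotically, and no further. For identical first-order agents, it can be made independent of the network. If their time constants are perturbed to distinct values, however slightly, the threshold returns to $d-1$.

**Total memory.** Suppose $N/2$ identical leaders, with ratio $\rho>1$, each transmit to the same $N/2$ followers. Use the cost in Theorem 2. If a fraction $\theta$ of the leaders have memory at most $k(\mathsf F)-2n_{\max}$, then $J/J^\star\ge1+\theta(\rho-1)-O(\delta)$. Let the followers be identical single-input agents of a fixed order $\nu\ge2$, or have bounded orders and distinct eigenvalues. Then $k(\mathsf F)=\Omega(N)$, and guaranteeing any fixed ratio below $\rho$ takes $\Omega(N^2)$ states in total.

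**Why the rank appears.** Informally, large penalties can link the descendants into a chain of about $k_i$ integrators. That chain can force about $k_i$ right half-plane zeros into any useful response of agent $i$. Each state beyond $k_i$, on the other hand, supplies an eigenvector for $\lambda_i$. The next section shows that many such eigenvectors make it very cheap to remove one more state.

## 5 Agent-level implementation

By Lemma 1(b), it suffices to find a near-optimal $\mathcal U^i$ of low degree. We do so by confining the descendants' response to a subspace, and shrinking that subspace repeatedly.

Fix $i$. Write $A,B,Q,R$ for the matrices indexed by $\underline i$, and write $k=k_i$ and $\lambda=\lambda_i$. If $\phi_i=0$, then $\mathcal U^i=0$ is optimal, so assume $\phi_i\ne0$. Restricting $(A_i,L_i)$ to its controllable subspace and normalizing the Gramian gives $\varphi=(sI-A_\varphi)^{-1}L_\varphi$. Its $p\le n_i$ rows are an orthonormal basis for the span of the rows of $\phi_i$. Set

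$$
\gamma=\sup_\omega|\mathrm j\omega+1|\,\|\varphi(\mathrm j\omega)\|,\qquad
\vartheta=\frac{|1-\lambda|+|1+\lambda|}{|1-\lambda|-|1+\lambda|},\qquad
\mathcal T=Q^{1/2}(sI-A)^{-1}\tilde L_i .
$$

Orthonormality gives $\gamma^2\ge2$, and (4) gives $\|\mathcal T\|_2^2\le\rho_iJ_i^\star$.

**Restriction to a subspace.** For $H\in(1,\infty]$ and $\mathcal X=(sI-A)^{-1}B\,\mathcal U$, define the regularized cost

$$
\begin{aligned}
J^H(\mathcal U)&=J_i(\mathcal U)+H^{-2}\|sQ^{1/2}\mathcal X\|_2^2\\
&=J_i(0)+2\langle\mathcal T,Q^{1/2}\mathcal X\rangle+\|(1+s/H)Q^{1/2}\mathcal X\|_2^2+\|R^{1/2}\mathcal U\|_2^2 .
\end{aligned}
$$

For a subspace $V\subseteq\mathbb R^{n_{\underline i}}$, let $\mathbb H(V)$ be the set of $\mathcal U\in\mathcal H_2$ for which all columns of the time response of $\mathcal X$ stay in $V$. Let $J^H(V)$ be the minimum of $J^H$ on $\mathbb H(V)$.

We call $V$ *reachable* if these responses span it. Every subspace contains a reachable subspace with the same set $\mathbb H$, namely the span of its responses. The whole state space is reachable.

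**Lemma 6.** *Let $V$ be reachable, of dimension $r>0$. There are a basis matrix $P$ for $V$ and real matrices $Z,E,F,K$, with $Z$ Hurwitz, $K$ injective and $Z+Z^{\mathsf T}+EE^{\mathsf T}=0$, such that the following hold.*

*(a) The pairs $(x,u)$ with $x\in V$ and $Ax+Bu\in V$ are exactly the pairs $(P\xi,F\xi+Kv)$. For these pairs, $Ax+Bu=P(Z\xi+Ev)$.*

*(b) Put $\mathcal F=Q^{1/2}P(sI-Z)^{-1}E$ and $\mathcal N=K+F(sI-Z)^{-1}E$. Then $\mathbb H(V)=\mathcal N\mathcal H_2$. Moreover, $\mathcal M_1=(1+s/H)\mathcal F$ and $\mathcal M_2=R^{1/2}\mathcal N$ satisfy $\mathcal M_1^*\mathcal M_1+\mathcal M_2^*\mathcal M_2=I$ on the imaginary axis.*

*Proof.* Since $V$ is spanned by trajectories that remain in it, $AV\subseteq V+\operatorname{range}B$. Choose $F_0$ with $(A+BF_0)V\subseteq V$, and a basis matrix $K_0$ for $\{u:Bu\in V\}$. The pairs in (a) are those with $x\in V$ and $u=F_0x+K_0v$. The resulting system on $V$ is controllable because $V$ is reachable.

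Give this system the output $\big(Q^{1/2}(x+\dot x/H),\,R^{1/2}u\big)$. Its feedthrough is injective. It has no invariant zero on the imaginary axis, since $u=0$ and $Ax=\mathrm j\omega x$ force $x=0$. Under these conditions, the stabilizing Riccati feedback and an invertible change of input make the system stable and inner [14, Ch. 13]. Finally, choose the basis in which its controllability Gramian is $I$. Since $A$ and $Z$ are Hurwitz and $K$ is injective, $u$ is square integrable exactly when $v$ is. ∎

The stable part of $\mathcal F^\sim\mathcal T$ equals $-\Psi\varphi$ for a constant real matrix $\Psi$. To see this, write $\mathcal F^\sim\mathcal T=E^{\mathsf T}(-sI-Z^{\mathsf T})^{-1}M_0\varphi$. If $Z^{\mathsf T}S+SA_\varphi+M_0=0$, the stable part is $E^{\mathsf T}S\varphi$. Since $\mathcal F$ is a contraction on the imaginary axis, completing the square gives

$$
J^H(\mathcal Nv)=J^H(V)+\|v-\Psi\varphi\|_2^2,\qquad \|\Psi\|_F\le\|\mathcal T\|_2 . \tag{5}
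$$

The minimizer $\mathcal N\Psi\varphi$ has degree at most $r+p$.

**Removing a state.** For $h>0$, define

$$
z=\frac{h-s}{h+s},\qquad T_h=(hI+Z)(hI-Z)^{-1},\qquad B_h=\sqrt{2h}\,(hI-Z)^{-1}E .
$$

Then $T_h$ is Schur stable, and

$$
T_hT_h^{\mathsf T}+B_hB_h^{\mathsf T}=I,\qquad (sI-Z)^{-1}E=\frac{1+z}{\sqrt{2h}}\,(I-zT_h)^{-1}B_h. \tag{6}
$$

The next lemma shows that $B_h$ is large for some $h$ when $r$ is well above $k$. The one after it uses a large $B_h$ to remove a state.

**Lemma 7.** *In Lemma 6, suppose $r>k$ and $H<\infty$. Put $\Lambda=\vartheta(5+2\log H)$. There is $h\in[1,H]$ such that $T_h$ is invertible and $\|B_h\|_F^2\ge(r-k)/\Lambda$.*

*Proof.* See Appendix B. ∎

**Lemma 8.** *Let $T$ and $\hat B$ be real matrices, with $T$ invertible and Schur stable, and $TT^{\mathsf T}+\hat B\hat B^{\mathsf T}=I$. Let $\Psi$ be a real input matrix with $p$ columns, and suppose $\tau=\|\hat B\|_F^2\ge2p$. There are a real unit vector $c$ and real matrices $v_0,v_1,\dots$ such that the solution of*

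$$
\xi_t=T\xi_{t-1}+\hat Bv_t,\qquad\xi_{-1}=0,
$$

*satisfies $c^{\mathsf T}\xi_t=0$ for all $t\ge0$, and*

$$
\|v_0-\Psi\|_F^2+\sum_{t\ge1}\|v_t\|_F^2\le\beta:=5p\,\|\Psi\|_F^2\,e^{-\tau/p}.
$$

*Proof.* See Appendix C. ∎

**Proof of Theorem 3.** Set

$$
H=2\gamma^2\rho_i/\varepsilon,\qquad \ell=\big\lceil p\Lambda\log(3p^2\Lambda H^2)\big\rceil .
$$

Note that $H>1$ and $\ell\ge2p\Lambda$.

We first bound the effect of regularization. Apply Lemma 6 and (5) to the whole state space and the unregularized cost $J^\infty=J_i$. Use the input $v=\frac H{s+H}\Psi\varphi$. Its excess over $J_i^\star$ and its regularization term are each at most

$$
\Big\|\frac s{s+H}\Psi\varphi\Big\|_2^2\le\frac{\gamma^2\|\mathcal T\|_2^2}{2H}.
$$

Hence $J^H(\mathbb R^{n_{\underline i}})\le J_i^\star+\gamma^2\|\mathcal T\|_2^2/H$.

Now let $V$ be reachable with dimension $r>k+\ell$, and apply Lemma 6 with the finite $H$ above. Choose $h$ by Lemma 7. Apply Lemma 8 to $(T_h,B_h,\Psi)$, and put $v=(\sum_tv_tz^t)\varphi$.

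The functions $\sqrt{2h}\,z^t/(s+h)$ are orthonormal in $\mathcal H_2$. The function $(s+h)\varphi$ is stable and bounded by $h\gamma$ on the imaginary axis. Therefore $v\in\mathcal H_2$ and $\|v-\Psi\varphi\|_2^2\le\beta H\gamma^2/2$.

By (6), $c^{\mathsf T}(sI-Z)^{-1}Ev=0$. Thus $\mathcal Nv\in\mathbb H(V')$ for a reachable subspace $V'\subsetneq V$, and (5) gives

$$
J^H(V')\le J^H(V)+\tfrac52\,pH\gamma^2\|\mathcal T\|_2^2\,e^{-(r-k)/(p\Lambda)} .
$$

Start from the whole space and repeat until the dimension is at most $k+\ell$. Each value of $r$ occurs at most once, so the total increase is at most

$$
\tfrac52\,pH\gamma^2\|\mathcal T\|_2^2\cdot p\Lambda\,e^{-\ell/(p\Lambda)}\le\gamma^2\|\mathcal T\|_2^2/H .
$$

Let $\mathcal U^i$ minimize $J^H$ on the final subspace. If that subspace is $\{0\}$, the minimizer is $0$. In either case $\deg\mathcal U^i\le k+\ell+p$, and

$$
J_i(\mathcal U^i)\le J^H(\mathcal U^i)\le J_i^\star+2\gamma^2\rho_iJ_i^\star/H=(1+\varepsilon)J_i^\star .
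$$

Do this for each $i$ and apply Lemma 1(b). The resulting controller has $r_i\le k_i+\ell+2n_i$. Finally, $\ell+2n_i\le\kappa_i\log^2(2/\varepsilon)$, where $\kappa_i$ depends only on $n_i$, $\gamma$, $\rho_i$ and $\vartheta$. ∎

## 6 Conclusions

For stable, controllable agents and LTI controllers, the worst-case memory needed for near-optimal cooperation is $\min_\lambda\operatorname{rank}(A_{\underline i}-\lambda I)$, up to additive terms. Those terms do not grow with the network when the agents come from a finite list of models. The implementation of Kashyap and Lessard is thus nearly as small as possible for generic agents, while repeated eigenvalues allow a saving equal to their largest geometric multiplicity. Our upper bound proves existence, and we have not analyzed the cost of computing the reduced controller.

## Appendix A: Proof of Theorem 2

Choose $f\in\mathsf F$. Put $\mathsf F'=\mathsf F\setminus\{f\}$ and $q=k(\mathsf F')$. Then $q\ge k(\mathsf F)-n_{\max}\ge1$, and the memory restriction implies $r_i+n_i\le q$. By Lemma 1(a), it suffices to bound $J_i(\mathcal U)$ from below for all $\mathcal U\in\mathcal{RH}_2$ whose $i$th block has degree at most $q$.

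**A chain of integrators.** The largest geometric multiplicity in $A_{\mathsf F'}$ is $g=n_{\mathsf F'}-q$. By the Popov–Belevitch–Hautus test, a generic real matrix $K$ with $g$ columns makes $(A_{\mathsf F'},B_{\mathsf F'}K)$ controllable, and $B_{\mathsf F'}K$ then has rank $g$.

In controller form [10], this pair has coordinates $\zeta_{l,a}$, where $1\le l\le g$ and $0\le a<\nu_l$. They satisfy $\dot\zeta_{l,a}=\zeta_{l,a+1}$ for $a<\nu_l-1$, and the input assigns the $g$ remaining derivatives freely. Impose the state constraints

$$
\zeta_{l+1,0}=\zeta_{l,\nu_l-1},\qquad 1\le l<g. \tag{7}
$$

Write $\zeta=\zeta_{1,0}$. Since $\sum_l(\nu_l-1)=q$, the coordinates of a constrained response from rest are $\zeta,s\zeta,\dots,s^q\zeta$, with repetitions. Conversely, every $\zeta\in\mathcal{RH}_2$ with $s^{q+1}\zeta\in\mathcal{RH}_2$ arises from an input in $\mathcal{RH}_2$ with values in $\operatorname{range}K$. For each $\sigma>0$, choose a linear functional $\psi_\sigma(x_{\mathsf F'})$ that equals $(s-\sigma)^q\zeta$ on these responses.

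**A good response.** Choose $b_f$ with $B_fb_f\ne0$. Using controller form on the controllable part of $(A_f,B_fb_f)$, choose $c_f$ so that

$$
\mathcal G=c_f^{\mathsf T}(sI-A_f)^{-1}B_fb_f
$$

has relative degree one and no zeros in the closed right half-plane. Then $\mathcal G\,\mathcal{RH}_2$ is dense in $\mathcal H_2$.

For $i\in\mathsf L$, choose $c_i$ with $c_i^{\mathsf T}Y_ic_i=1$ and $c_i^{\mathsf T}W_ic_i=\rho_i$. Choose a row $v_i^0\in\mathcal{RH}_2$ with $\|c_i^{\mathsf T}\phi_i+\mathcal Gv_i^0\|_2^2<\delta$. As $\sigma\downarrow0$, the row

$$
v_i^\sigma=\Big(\frac{s-\sigma}{s+\sigma}\Big)^qv_i^0
$$

converges to $v_i^0$ in $\mathcal H_2$, by dominated convergence. We may therefore fix $\sigma>0$ and small nonzero vectors $b_i$ such that

$$
\big\|c_i^{\mathsf T}\phi_i+\big(\mathcal G+c_i^{\mathsf T}(sI-A_i)^{-1}B_ib_i\big)v_i^\sigma\big\|_2^2<\delta\qquad(i\in\mathsf L). \tag{8}
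$$

**The cost.** Let $\mathbb X$ be the subspace of states $x_{\mathsf F}$ satisfying (7) and $c_f^{\mathsf T}x_f=\psi_\sigma(x_{\mathsf F'})$. Let $\mathbb U$ be the subspace of inputs for which, for some scalars $v_i$,

$$
u_i=b_iv_i\quad(i\in\mathsf L),\qquad u_f=b_f\sum_{i\in\mathsf L}v_i,\qquad u_{\mathsf F'}\in\operatorname{range}K .
$$

For $\alpha,M>0$, use the running cost

$$
\Big(c_f^{\mathsf T}x_f+\sum_{i\in\mathsf L}c_i^{\mathsf T}x_i\Big)^2+\alpha|u|^2+M\operatorname{dist}(x_{\mathsf F},\mathbb X)^2+M\operatorname{dist}(u,\mathbb U)^2 . \tag{9}
$$

It has the form (2). For $i\in\mathsf L$ we have $Q_{ii}=c_ic_i^{\mathsf T}$, so $J_i^\star\ge1$.

In the $i$th subproblem, take $v_i=v_i^\sigma$ and $\zeta=\mathcal Gv_i^0/(s+\sigma)^q$, with zero input outside $\{i\}\cup\mathsf F$. Both penalties vanish. By (8), we can fix $\alpha$ so that $J_i^\star\le1+\delta$ for all $i\in\mathsf L$ and all $M$.

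**Responses of low degree.** Fix $i\in\mathsf L$. Suppose that, along a sequence $M\to\infty$, there are maps $\mathcal U^M\in\mathcal{RH}_2$ with $J_i(\mathcal U^M)<\rho_i-\delta$ whose $i$th blocks have degree at most $q$. The $\alpha$ term bounds them in $\mathcal H_2$, so a subsequence converges weakly to some $\mathcal U$. By weak lower semicontinuity, both penalties vanish at $\mathcal U$.

No other member of $\mathsf L$ is a descendant of $i$. Hence $\mathcal U_i=b_iv$ and $\mathcal U_f=b_fv$ for a single row $v\in\mathcal H_2$. The state constraints give $\mathcal Gv=(s-\sigma)^q\zeta$ with $\zeta\in\mathcal H_2$. Thus every entry of $\mathcal U_i$ vanishes to order at least $q$ at $\sigma$.

Fix one such entry $a(s)$. The corresponding entry of $\mathcal U_i^M$ is a ratio $\pi_M/\chi_M$ of polynomials with $\deg\pi_M<q$ and $\deg\chi_M\le q$. Normalize the joint coefficient vector to length one, and pass to a subsequence with limit $(\pi,\chi)\ne0$. Weak convergence implies pointwise convergence in the open right half-plane, so $\chi a=\pi$ there. The polynomial $\pi$ has degree below $q$ and a zero of order $q$, so $\pi=0$. Then $\chi\ne0$, and hence $a=0$.

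It follows that $v=0$. Weak lower semicontinuity of the first term in (9) now gives

$$
\liminf J_i(\mathcal U^M)\ge1+\|c_i^{\mathsf T}\phi_i\|_2^2=\rho_i,
$$

a contradiction. Since $\mathsf L$ is finite, one sufficiently large $M$ works for all $i\in\mathsf L$.

**The other agents.** Replace $(x_{\mathsf F},u_{\mathsf F})$ in (9) by $(\theta x_{\mathsf F},\theta u_{\mathsf F})$, where $\theta>0$. For $i\in\mathsf L$, this only rescales the variable $\mathcal U_{\mathsf F}$ in $J_i$ and leaves the $i$th block unchanged. The bounds above therefore still hold. For $j\notin\mathsf L$, we have $J_j^\star\le\operatorname{tr}(Q_{jj}W_j)=O(\theta^2)$. Taking $\theta$ small completes the proof. ∎

## Appendix B: Proof of Lemma 7

Let $m$ be the number of columns of $E$, and put $\Theta=I-E^{\mathsf T}(sI-Z)^{-1}E$. The identity $Z+Z^{\mathsf T}+EE^{\mathsf T}=0$ shows that $\Theta$ is unitary on the imaginary axis and contractive in the right half-plane. It also gives

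$$
\tau(s):=\operatorname{tr}\big(I-\Theta(s)^*\Theta(s)\big)=2\operatorname{Re}s\,\|(sI-Z)^{-1}E\|_F^2 .
$$

In particular, $\tau(h)=\|B_h\|_F^2$.

**A trace inequality.** For $\operatorname{Re}s>0$, let $\varpi_s$ be the Poisson measure $d\varpi_s(\omega)=\frac{\operatorname{Re}s}{\pi|\mathrm j\omega-s|^2}\,d\omega$. We claim that every stable rational $m\times m$ contraction $\mathcal S$ satisfies

$$
\Big|\int\operatorname{tr}(\Theta^*\mathcal S)\,d\varpi_s\Big|\le\operatorname{rank}\mathcal S(s)+2\tau(s). \tag{10}
$$

Put $D=\Theta(s)$. On the imaginary axis,

$$
\Theta^*=(\Theta-D)^*\Theta(\Theta-D)^*+\big(2D^*-D^*\Theta D^*\big).
$$

The first term contributes at most $\int\|\Theta-D\|_F^2\,d\varpi_s=\tau(s)$ in absolute value. The second is bounded and analytic in the right half-plane, so it contributes

$$
\operatorname{tr}\big(D^*\mathcal S(s)\big)+\operatorname{tr}\big((I-D^*D)D^*\mathcal S(s)\big).
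$$

These traces are bounded in absolute value by $\operatorname{rank}\mathcal S(s)$ and $\tau(s)$, respectively. This proves (10).

**Two contractions.** Direct calculation gives

$$
\Theta^\sim=I+E^{\mathsf T}(sI+Z^{\mathsf T})^{-1}E,\qquad (sI-Z)^{-1}E\,\Theta^\sim=(sI+Z^{\mathsf T})^{-1}E .
$$

For $a=1,2$, the function $\mathcal M_a\Theta^\sim$ is therefore proper, with all poles in the open right half-plane. Hence $\mathcal S_a=\Theta\mathcal M_a^\sim\mathcal M_a$ is a stable contraction. On the imaginary axis, $\operatorname{tr}(\Theta^*\mathcal S_a)=\|\mathcal M_a\|_F^2$. The factor $1+s/H$ makes $\mathcal M_1\Theta^\sim$ vanish at $-H$, so

$$
\mathcal S_1(H)=0. \tag{11}
$$

Over $\mathbb C$, the space $V\cap\ker(A-\lambda I)$ has dimension at least $r-k$. For $x=P\xi$ in this space, apply Lemma 6(a) to the pair $(x,0)$. It gives a unique $v$ with $F\xi+Kv=0$ and $\lambda\xi=Z\xi+Ev$. The vector $w=v-E^{\mathsf T}\xi$ satisfies

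$$
(\lambda I+Z^{\mathsf T})^{-1}Ew=\xi,\qquad \Theta^\sim(\lambda)w=v .
$$

Thus $\xi\mapsto w$ is an injective linear map into the kernel of $(\mathcal M_2\Theta^\sim)(\lambda)$. Transposing gives

$$
\operatorname{rank}\mathcal S_2(-\lambda)\le m-(r-k). \tag{12}
$$

**Comparing the two points.** Define the nonnegative harmonic function

$$
\mu(s)=\int\|\mathcal M_1\|_F^2\,d\varpi_s=m-\int\|\mathcal M_2\|_F^2\,d\varpi_s .
$$

By (10)–(12),

$$
\mu(H)\le2\tau(H),\qquad r-k\le\mu(-\lambda)+2\tau(-\lambda).
$$

For real $h>0$, differentiating the Poisson kernel gives

$$
h\mu'(h)=-\operatorname{Re}\int\frac{h-\mathrm j\omega}{h+\mathrm j\omega}\operatorname{tr}(\Theta^*\mathcal S_1)\,d\varpi_h .
$$

The contraction $\frac{h-s}{h+s}\mathcal S_1$ vanishes at $h$, so (10) gives $|h\mu'(h)|\le2\tau(h)$.

Let $z_0=(1+\lambda)/(1-\lambda)$, so that $\vartheta=(1+|z_0|)/(1-|z_0|)$. Harnack's inequality gives $\mu(-\lambda)\le\vartheta\mu(1)$. Identity (6) with $h=1$ gives

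$$
\tau(-\lambda)=(1-|z_0|^2)\,\|(I-z_0T_h)^{-1}B_h\|_F^2\le\vartheta\,\tau(1).
$$

Combining these bounds,

$$
\frac{r-k}{\vartheta}\le2\tau(1)+2\tau(H)+2\int_1^H\tau(h)\frac{dh}h\le(4+2\log H)\max_{[1,H]}\tau .
$$

Hence $\tau>(r-k)/\Lambda$ on a subinterval of $[1,H]$. Only finitely many values of $h$ make $T_h$ singular, so a suitable $h$ exists. ∎

## Appendix C: Proof of Lemma 8

In this appendix we write $B$ for $\hat B$. The case $\Psi=0$ is trivial, so assume $\Psi\ne0$. We show that an unbounded state penalty can be imposed at cost at most $\beta$.

**A penalized problem.** For $M\succeq0$, let

$$
f(M)=\min_v\ \|v_0-\Psi\|_F^2+\sum_{t\ge1}\|v_t\|_F^2+\sum_{t\ge0}\operatorname{tr}(\xi_t^{\mathsf T}M\xi_t).
$$

Let $X\succeq0$ be the stabilizing solution of the Riccati equation

$$
X=M+T^{\mathsf T}XST,\qquad S=(I+BB^{\mathsf T}X)^{-1}.
$$

It exists because $T$ is Schur stable. Put $\Gamma=I+B^{\mathsf T}XB$ and $\Delta=\det\Gamma\ge1$. Then

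$$
SB=B\Gamma^{-1},\qquad \det S=\Delta^{-1},\qquad f(M)=\operatorname{tr}\big(\Psi^{\mathsf T}(I-\Gamma^{-1})\Psi\big).
$$

The closed-loop matrix $ST$ is Schur stable. Define two Gramians by

$$
\Xi=S\big(T\Xi T^{\mathsf T}+B\Psi\Psi^{\mathsf T}B^{\mathsf T}\big)S^{\mathsf T},\qquad
\Xi_0=S\big(T\Xi_0T^{\mathsf T}+B\Gamma B^{\mathsf T}\big)S^{\mathsf T}. \tag{13}
$$

The pair $(T,B)$ has Gramian $I$ and is therefore controllable, so $\Xi_0\succ0$. By the implicit function theorem, $X$ is smooth in $M$, with $dX=(ST)^{\mathsf T}dX\,(ST)+dM$. Consequently,

$$
df=\operatorname{tr}(\Xi\,dM),\qquad d\log\Delta=\operatorname{tr}(\Xi_0\,dM). \tag{14}
$$

**A determinant inequality.** We claim that, for $\eta>0$,

$$
\Xi\succeq\eta\,\Xi_0\quad\Longrightarrow\quad\Delta\le\big(1+\|\Psi\|_F^2/\eta\big)^p\,e^{p-\tau}. \tag{15}
$$

Consider a vector trajectory, and put $d_t=v_t+\Gamma^{-1}B^{\mathsf T}XT\xi_{t-1}$, so that $\xi_t=ST\xi_{t-1}+Bd_t$. Completing the square gives

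$$
|v_t|^2+\xi_t^{\mathsf T}X\xi_t=d_t^{\mathsf T}\Gamma d_t+\xi_{t-1}^{\mathsf T}(X-M)\xi_{t-1}.
$$

Also $|\xi_t|^2\le|\xi_{t-1}|^2+|v_t|^2$. Thus $\xi^{\mathsf T}(I+X)\xi$ increases by at most $d_t^{\mathsf T}\Gamma d_t$ in one step. The infimum of $\sum_td_t^{\mathsf T}\Gamma d_t$ over trajectories from rest to $\xi$ is $\xi^{\mathsf T}\Xi_0^{-1}\xi$. Hence

$$
\Xi_0^{-1}\succeq I+X\succeq I+T^{\mathsf T}XST .
$$

Set $\Omega=B^{\mathsf T}T^{-\mathsf T}\Xi_0^{-1}T^{-1}B$ and $\Sigma=\Omega+\Gamma^{-1}$. We have $B^{\mathsf T}(TT^{\mathsf T})^{-1}B=(I-B^{\mathsf T}B)^{-1}-I$ and $B^{\mathsf T}XSB=I-\Gamma^{-1}$. Therefore

$$
\Sigma\succeq(I-B^{\mathsf T}B)^{-1}. \tag{16}
$$

Taking determinants in the second equation of (13) gives

$$
\frac{\Delta^2}{(\det T)^2}=\det(I+\Omega\Gamma)=\Delta\det\Sigma .
$$

If $\Xi\succeq\eta\,\Xi_0$, the first equation gives

$$
\begin{aligned}
\frac{\Delta^2}{(\det T)^2}&=\det\big(I+\Psi^{\mathsf T}B^{\mathsf T}T^{-\mathsf T}\Xi^{-1}T^{-1}B\Psi\big)\\
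&\le\det\big(I+\Psi^{\mathsf T}\Sigma\Psi/\eta\big)=\det\Sigma\,\det\big(\Sigma^{-1}+\Psi\Psi^{\mathsf T}/\eta\big).
\end{aligned}
$$

Together with (16), these imply

$$
\Delta\le\det\big(I-B^{\mathsf T}B+\Psi\Psi^{\mathsf T}/\eta\big).
$$

Apply Hadamard's inequality in an orthonormal basis $(a_j)$ whose first $p$ vectors span a space containing $\operatorname{range}\Psi$. The first $p$ diagonal entries are at most $1+\|\Psi\|_F^2/\eta$. The others equal $1-|Ba_j|^2\le e^{-|Ba_j|^2}$, and $\sum_{j>p}|Ba_j|^2\ge\tau-p$. This proves (15).

**An unbounded penalty.** Consider the potential

$$
\Phi(M)=f(M)+\beta\,\Delta(M)^{-1/p},\qquad \Phi(0)=\beta .
$$

Suppose $\Phi$ has a minimizer over $M\succeq0$. Its derivative there is nonnegative in every positive semidefinite direction. By (14), this means $\Xi\succeq\eta\,\Xi_0$ with $\eta=\beta\Delta^{-1/p}/p$. Substituting in (15), and using $\tau\ge2p$ and $\Delta\ge1$, gives

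$$
\Delta^{1/p}\le e^{1-\tau/p}+\frac e5\,\Delta^{1/p}\le\Big(\frac1e+\frac e5\Big)\Delta^{1/p}<\Delta^{1/p}.
$$

So $\Phi$ has no minimizer. The closed, nonempty set $\{M\succeq0:\Phi(M)\le\beta\}$ must therefore be unbounded.

Choose $M_j$ in this set with $\|M_j\|\to\infty$. Let $c_j$ be a unit eigenvector for its largest eigenvalue, and let $(v^j,\xi^j)$ attain $f(M_j)\le\beta$. Each $v^j$ satisfies the energy bound in the lemma, and

$$
\sum_t|c_j^{\mathsf T}\xi_t^j|^2\le\beta/\|M_j\| .
$$

Pass to a subsequence on which $c_j$ and every $v_t^j$ converge. The limit satisfies $c^{\mathsf T}\xi_t=0$ for all $t$, and Fatou's lemma preserves the energy bound. ∎

## Appendix D: Proof of Theorem 5

Here $W_j=1/2$ and $L_j=L=\sqrt2-1$. Put $d=r+2$ and $\mu_a=e^{a/\sqrt d}$ for $1\le a\le d$. Select $d$ descendants of $i$, including $i$. On their coordinates, let $S$ be symmetric with eigenvalues $\mu_a$, with every unit eigenvector having $i$th coordinate $\pm d^{-1/2}$. Extend $S$ by the identity on the other agents. Take $Q=S^2-I$ and $R=I$. The zero controller shows that $J^\star\le\frac12de^{2\sqrt d}$.

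Fix a controller with $r_i\le r$, and let $x(t)$ be the impulse response from $e_i$ to $\hat x_{\underline i}$. Its initial value is $L$ in coordinate $i$ and zero elsewhere. The corresponding input is $\dot x+x$, so $J_i$ differs by a constant from $\int_0^\infty(|Sx|^2+|\dot x|^2)\,dt$. The minimizer is $x^\star=e^{-St}x(0)$. With $\tilde x=x-x^\star$, integration by parts gives

$$
J-J^\star\ge\int_0^\infty\big(|S\tilde x|^2+|\dot{\tilde x}|^2\big)\,dt\ge\|\tilde x_i\|_2^2,\qquad x_i^\star(t)=\frac Ld\sum_ae^{-\mu_at}. \tag{17}
$$

For a square-integrable function $g$, define the $d\times d$ matrix

$$
\mathbb L(g)_{ab}=\int_0^\infty\!\!\int_0^\infty e^{-\mu_at-\mu_bt'}g(t+t')\,dt\,dt' .
$$

Its rank is at most the degree of the Laplace transform of $g$. Its entries are at most $\|te^{-t}\|_2\|g\|_2=\|g\|_2/2$ in absolute value.

By Lemma 1(a), $\mathbb L(x_i)$ has rank at most $r+1<d$. On the other hand, $\mathbb L(x_i^\star)=(L/d)\,\mathsf C^2$, where $\mathsf C_{ab}=1/(\mu_a+\mu_b)$. Therefore

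$$
\frac d2\,\|\tilde x_i\|_2\ge\|\mathbb L(\tilde x_i)\|\ge\frac Ld\,\lambda_{\min}(\mathsf C)^2. \tag{18}
$$

Cauchy's determinant formula gives

$$
(\mathsf C^{-1})_{aa}=2\mu_a\prod_{b\ne a}\coth^2\frac{|a-b|}{2\sqrt d}
\le2e^{\sqrt d}\exp\Big(4\sqrt d\int_0^\infty\log\coth\frac t2\,dt\Big)=2e^{(1+\pi^2)\sqrt d}.
$$

Hence $\lambda_{\min}(\mathsf C)\ge1/\operatorname{tr}\mathsf C^{-1}\ge e^{-(1+\pi^2)\sqrt d}/(2d)$. Combining this with (17), (18) and the bound on $J^\star$ gives $J/J^\star-1\ge e^{-\kappa\sqrt d}$ for an absolute constant $\kappa$. ∎
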